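# UNCERTAINTY QUANTIFICATION AT THE MINIMAX RATE: MULTILEVEL BATCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the error of a general estimator can be assessed from one run of $n$ dependent simulation outputs. Two exponents decide the matter. The scaled error at sample size $m$ is within $m^{-\delta}$ of a linear statistic, and its covariance is within $m^{-\gamma}$ of a limit. We prove that the minimax rate for estimating this covariance, among all procedures, is
$$n^{-\gamma/(1+2\gamma-2\delta)}.$$
The rate is exact for $\delta<1/2$, and exact up to logarithms for $\delta=1/2$. It also governs the sampling distribution whenever the normal approximation is at least that accurate. Batching with one batch size cannot improve on $n^{-\gamma/(1+2\gamma)}$, whatever the overlap. We attain the minimax rate by *multilevel batching*, which applies the estimator only to contiguous batches and exploits the small difference between a grand estimate and an average of batch estimates. A tuning-free version attains the rate up to logarithms when $\gamma\ge2\delta$, and we show that this boundary is sharp.

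**Keywords:** output analysis, batching, variance estimation, quantile estimation, multilevel Monte Carlo

## 1. INTRODUCTION

A simulationist runs a model for $n$ steps and passes the output to a routine that returns an estimate, say of a percentile of waiting time. The error in that estimate must be assessed from the same run. The assessment is itself an estimate, with an error of its own. This paper asks how small that second error can be made when the routine is a black box.

Jeon et al. (2023) advocate batching as an omnibus device for such assessment. Their procedure OB-I centers the batch estimates at the grand estimate, and OB-II centers them at their average. They argue that both procedures share the bootstrap's accuracy. They leave open the best choice of batch size and a formal comparison with bootstrapping. We address both questions by finding the best rate available to any procedure, together with a batching procedure that attains it.

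### 1.1 Two Exponents

Let $Y_1,Y_2,\ldots$ be stationary output, and let $\theta_m=\theta_m(Y_1,\ldots,Y_m)$ estimate $\theta$. The parameter may be a number, a vector, or a function in a Hilbert space. Write
$$\xi_m:=\sqrt m\,(\theta_m-\theta),\qquad \Sigma_m:=\operatorname{Cov}(\xi_m).$$
We describe the estimator by the two relations
$$\xi_m=\frac1{\sqrt m}\sum_{t=1}^m h(Y_t)+O(m^{-\delta}),\qquad \Sigma_m=\Sigma+O(m^{-\gamma}),$$
which Section 2 makes precise. The function $h$ is unknown and is never estimated.

The exponent $\delta\in[0,1/2]$ concerns sample paths, as does the strong invariance exponent of Jeon et al. The exponent $\gamma\ge\delta$ concerns only distributions, and is usually larger. For a sample quantile of independent data with a smooth density, $\delta=1/4$ and $\gamma=1$.

Batches of size $m$ estimate $\Sigma$ with bias $m^{-\gamma}$ and noise $\sqrt{m/n}$. This familiar trade-off makes no use of $\delta$. We shall reduce the noise to $m^{-\delta}\sqrt{m/n}$ without changing the order of the bias.

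### 1.2 Multilevel Batching

Write $\theta[I]$ for the estimate computed from a batch $I$ of consecutive observations. Fix an integer gap $g\ge1$ and batch sizes $m_\ell=2^\ell g$, $\ell=0,1,\ldots$.

At level $\ell$, cut the run into cells of length $2m_\ell$. In each cell, let $I$ be the first $m_\ell$ observations. For $\ell\ge1$, let $I'$ be the first half of $I$, and let $I''$ be the second half shifted forward by $g$ steps.

```
cell   |<------------------- 2m ------------------->|
I      [========= m ==========]
I'     [== m/2 ===]
I''                .g.[== m/2 ===]
```
*Figure 1. The three batches in a cell, with $m=m_\ell$.*

In cell $i$, compute
$$U_{\ell,i}:=\sqrt{m_\ell}\;\theta[I],\qquad \tilde U_{\ell,i}:=\sqrt{m_\ell}\;\frac{\theta[I']+\theta[I'']}2,$$
with $\tilde U_{0,i}:=0$. Apart from the gap, these are the OB-I and OB-II centers of a miniature experiment with two batches.

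The covariance of $U_{\ell,i}$ is $\Sigma_{m_\ell}$. The covariance of $\tilde U_{\ell,i}$ is almost $\Sigma_{m_{\ell-1}}$, because the gap makes $I'$ and $I''$ almost independent. Yet the two variables are close on each sample path, so the difference of their covariances can be estimated with little noise.

Accordingly, put $N_\ell:=\lfloor n/(4m_\ell)\rfloor$ and
$$X_{\ell,j}:=\tfrac12\big(U_{\ell,2j}-U_{\ell,2j-1}\big)^{\otimes2}-\tfrac12\big(\tilde U_{\ell,2j}-\tilde U_{\ell,2j-1}\big)^{\otimes2},$$
where $u^{\otimes2}=uu^\intercal$. For $4m_L\le n$, the *multilevel batching estimator* is
$$\hat\Sigma_L:=\sum_{\ell=0}^L D_\ell,\qquad D_\ell:=\frac1{N_\ell}\sum_{j=1}^{N_\ell}X_{\ell,j}.\tag{1}$$

**Remark 1 (Cost).** Each level passes at most $n$ observations to the estimation routine. If the routine has linear cost, then (1) costs $O(\log n)$ times as much as the point estimate.

### 1.3 Related Work

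The trade-off for one batch size, which gives $n^{-1/3}$ for a steady-state mean, is classical. See Meketon and Schmeiser (1984), Carlstein (1986), and Song and Schmeiser (1995), and see Politis and Romano (1994) for general statistics. Block bootstrap variance estimators have the same rate (Künsch, 1989; Lahiri, 1999). Tapering gives $n^{-2/5}$ (Paparoditis and Politis, 2001), and flat-top windows approach $n^{-1/2}$ for the mean (Politis and Romano, 1995). These improvements, like extrapolation (Bertail and Politis, 2001), remove bias of a known form. Ours removes noise.

For the variance of a sample quantile, the ordinary bootstrap has rate $n^{-1/4}$ (Hall and Martin, 1988). For the distribution of a quantile under dependence, a tuned hybrid block bootstrap reaches about $n^{-1/3}$ (Kuffner et al., 2021). Methods that smooth the underlying distribution do better (Hall et al., 1989), and we claim no gain over such specialized methods in their own settings. Our results concern general estimators, for which no variance formula is available. He and Lam (2021, 2024) study the separate questions of coverage error and interval length with a fixed number of batches.

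Several ingredients are borrowed. Telescoping over coupled levels is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), which Bierig and Chernov (2015) apply to variances. Blanchet and Glynn (2015) compare an estimate with the average of its half-sample versions in order to remove bias. Shao and Wu (1989) relate jackknife consistency to the size of the linearization remainder. The selection rule in Section 5 follows Goldenshluger and Lepski (2011). To our knowledge, the estimator (1), the minimax rate, and the adaptation boundary are new.

### 1.4 Summary of Insight and Contribution

Define
$$r:=\frac{\gamma}{1+2\gamma-2\delta},\qquad r_*:=\min\Big\{r,\ \frac{\gamma}{1+\gamma}\Big\}.\tag{2}$$

1. **(Minimax rate)** Multilevel batching has exponent $r$, and no procedure has a better one. The competitors include every bootstrap, with unlimited computation and full knowledge of the estimation routine (Theorem 4.2).
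2. **(One batch size)** OB-I and OB-II have exponent at most $\gamma/(1+2\gamma)$. They are therefore suboptimal whenever $\delta>0$ (Theorem 4.4).
3. **(Dependence)** Under polynomial mixing, we find the point at which dependence begins to reduce the exponent (Theorem 4.5).
4. **(Choice of batch size)** A rule that knows neither $\delta$ nor $\gamma$ has exponent $r_*$. This equals $r$ exactly when $\gamma\ge2\delta$, and the loss elsewhere is unavoidable (Theorems 5.1 and 5.2).

*Table 1. Worst-case exponents for the classes containing the examples of Section 3. The last two rows omit arbitrarily small losses.*

| Setting | $\delta$ | $\gamma$ | One batch size | Multilevel |
|---|---|---|---|---|
| Smooth function of steady-state means | $1/2$ | $1$ | $1/3$ | $1/2$ |
| Quantile, independent data, density of smoothness $s\in[\frac12,2]$ | $1/4$ | $s/2$ | $\frac{s}{2s+2}$ | $\frac{s}{2s+1}$ |
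| Steady-state quantile, Lipschitz density | $1/4$ | $1/2$ | $1/4$ | $1/3$ |
| Steady-state quantile, Edgeworth expansion assumed | $1/4$ | $1$ | $1/3$ | $2/5$ |

## 2. MATHEMATICAL PRELIMINARIES

### 2.1 Notation

(i) Outputs lie in a standard Borel space, and estimates lie in a separable Hilbert space $H$. (ii) $\|\cdot\|$ is the norm of $H$, or the Hilbert–Schmidt norm of an operator, and $\|X\|_q:=(\mathbb E\|X\|^q)^{1/q}$. (iii) $\alpha_k\le\beta_k$ are the strong mixing and absolute regularity coefficients of $\{Y_t\}$ at lag $k$. (iv) $\Phi$ and $\varphi$ are the standard normal distribution function and density. (v) For laws on $\mathbb R^d$, $\|\cdot\|_\infty$ is the supremum distance between distribution functions. (vi) The positive constants $c,C$ may change from line to line and do not depend on $n,m,\ell$.

### 2.2 Assumptions

Fix $\delta\in[0,1/2]$, a positive $\gamma\ge\delta$, and a constant $K$.

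**Assumption 1 (Mixing).** The sequence $\{Y_t\}$ is stationary, with $\beta_k\le Ke^{-k/K}$.

**Assumption 2 (Linearization).** There is a function $h$ with $\mathbb Eh(Y_1)=0$ such that $S_m:=m^{-1/2}\sum_{t\le m}h(Y_t)$ satisfies
$$\|S_m\|_q\le Kq^3,\qquad \|\xi_m-S_m\|_q\le Kq^3m^{-\delta}\qquad(m\ge1,\ q\ge2).$$

**Assumption 3 (Convergence).** There is an operator $\Sigma$ with $\|\Sigma_m-\Sigma\|\le Km^{-\gamma}$ for all $m$.

When $\delta=0$ we may take $h=0$, so that no linearity is assumed. Assumptions 1 and 2 are chosen for convenience. Our basic inequality, Theorem 4.1, needs only one moment of order above four and polynomial strong mixing.

### 2.3 Definitions

An *instance* consists of an output process, a sequence of estimators, and a parameter value. The class $\mathcal C(\delta,\gamma)$ contains all instances satisfying Assumptions 1–3. In lower bounds, $K$ is taken to exceed a suitable absolute constant.

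A *procedure* is any measurable, possibly randomized, function $\hat\Sigma$ of $Y_1,\ldots,Y_n$. It may depend on the class and on the whole sequence of functions $\{\theta_m\}$. In particular, it may evaluate the estimator on resampled or synthetic data. The minimax risk is
$$\mathcal R_n(\mathcal C):=\inf_{\hat\Sigma}\ \sup_{\mathcal C}\ \|\hat\Sigma-\Sigma\|_2 .$$

### 2.4 Useful Results

**Lemma 2.1 (Dehling and Philipp, 1982).** Let $X,X'$ be Hilbert-valued functions of two stretches of output at least $k$ steps apart. For $p>2$,
$$|\mathbb E\langle X-\mathbb EX,X'-\mathbb EX'\rangle|\le C\alpha_k^{1-2/p}\|X\|_p\|X'\|_p .$$

The same bound holds for $\|\operatorname{Cov}(X,X')\|$. To see this, replace $X$ by $AX$ and maximize over operators with $\|A\|\le1$.

**Lemma 2.2 (Berbee, 1979).** The joint law of $N$ stretches of output, successively at least $k$ steps apart, is within $N\beta_k$ of the product of its marginals in total variation.

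**Lemma 2.3 (Pinelis and Sakhanenko, 1986).** Let $X_1,\ldots,X_N$ be i.i.d. and Hilbert-valued, with $\|X_1\|\le B$ and $\mathbb E\|X_1\|^2=v$. With probability at least $1-2e^{-x}$,
$$\|\bar X-\mathbb EX_1\|\le C\big(\sqrt{vx/N}+Bx/N\big).$$

**Lemma 2.4 (Merlevède et al., 2009; Tikhomirov, 1980).** Suppose Assumption 1 holds and $h$ is real, bounded and centered.

(a) $\mathbb P(|S_m|>x)\le Ce^{-cx}$ for all $m$ and $x>0$.

(b) If the limiting variance is positive, the law of $S_m/\|S_m\|_2$ is within $Cm^{-1/2}\log^2m$ of $\Phi$ in $\|\cdot\|_\infty$ for large $m$.

The constants depend only on $K$, the bound on $h$ and, in (b), a lower bound on the limiting variance.

**Lemma 2.5 (Le Cam; see Tsybakov, 2009).** Suppose two laws for the data are within $1/2$ in total variation, and their targets are at distance $\Delta$. Then every procedure has expected error at least $\Delta/4$ under one of them.

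## 3. EXAMPLE SIMULATION SETTINGS

We identify $\delta$ and $\gamma$ in three settings, all under Assumption 1. The following lemma reads $\gamma$ off a distributional approximation.

**Lemma 3.1.** Let $\theta$ be real, let $F_m$ be the distribution function of $\xi_m$, and suppose Assumption 2 holds.

(a) If $\sup_x|F_m(x)-\Phi(x/\sigma)|=O(m^{-\gamma_0})$, then Assumption 3 holds for every $\gamma<\gamma_0$, with a suitable $K$.

(b) Suppose that, uniformly in $x$,
$$F_m(x)=\Phi(x/\sigma)+m^{-1/2}p_m(x)\varphi(x/\sigma)+O(m^{-1}),$$
where the $p_m$ are even polynomials with bounded degrees and coefficients. Then the same conclusion holds for every $\gamma<1$.

*Proof.* Since $\|\xi_m\|_q\le2Kq^3$, the range $x>\log^4m$ contributes less than any power of $m$ to
$$\mathbb E\xi_m^2=\int_0^\infty2x\{1-F_m(x)+F_m(-x)\}\,dx,$$
and likewise to $\mathbb E\xi_m$. Integrating over the remaining range gives (a). In (b), the even term cancels from the displayed integral, and $(\mathbb E\xi_m)^2=O(1/m)$. ∎

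The hypothesis of (b) is the first term of the Edgeworth expansion assumed by Jeon et al. (2023).

### Example I (Smooth Function of Steady-State Means)

Let $Y_t$ be a bounded random vector with mean $\mu$. Let $\theta=f(\mu)$ and $\theta_m=f(\bar Y_m)$, where $f$ has three bounded derivatives. Taylor's theorem and Lemma 2.4(a) give $\delta=1/2$, with $h(y)=f'(\mu)(y-\mu)$.

By Lemma 2.1, covariances and centered third moments of the outputs decay geometrically in the largest gap between indices. Hence $\operatorname{Cov}(S_m)=\Sigma+O(1/m)$, and third moments of $\bar Y_m-\mu$ are $O(m^{-2})$. Fourth moments are also $O(m^{-2})$. A second-order Taylor expansion now gives $\gamma=1$.

### Example II (Quantile from Independent Replications)

Let the $Y_t$ be i.i.d. with continuous distribution function $F$ and $p$-quantile $\theta$. Suppose that $\theta$ is interior to a compact interval on which the density $f$ is positive and Hölder of order $s\in[1/2,2]$. Here $s=1$ means that $f$ is Lipschitz, and $s=2$ means that $f'$ is. Let $\theta_m$ be the order statistic $Y_{(k)}$, $k=\lceil mp\rceil$, clipped to that interval. With $V:=F(Y_{(k)})-p$,
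$$\theta_m-\theta=V/f(\theta)+c_2V^2+O(|V|^{1+s}),\tag{3}$$
where $c_2=0$ if $s\le1$.

The variable $V+p$ is Beta$(k,m+1-k)$. Thus $\operatorname{Var}V=p(1-p)/m+O(m^{-2})$, $\operatorname{Cov}(V,V^2)=O(m^{-2})$ and $\|V\|_q\le Cq/\sqrt m$. So (3) gives $\gamma=s/2$, with $\Sigma=p(1-p)/f(\theta)^2$.

To find $\delta$, let $N$ count the observations at or below $\theta$. Condition on $N\ge k$ and put $j=N-k+1$. Then $-V/p$ is Beta$(j,k)$. Therefore $V$ has conditional mean $p-N/m+O(1/m+j^2/m^2)$, and conditional $L^q$ deviation at most $C(\sqrt{qj}+q)/m$. The case $N<k$ is symmetric. Since $\|N-mp\|_q\le C\sqrt{qm}$, we obtain a moment form of the representation of Bahadur (1966):
$$\|V-(p-N/m)\|_q\le Cqm^{-3/4}.$$
Together with (3), this gives $\delta=1/4$.

### Example III (Steady-State Quantile)

Keep the estimator of Example II, take $s\ge1$, and allow dependence. Assume that the sequence $\mathbb I\{Y_t\le\theta\}$ has long-run variance $\tau^2>0$.

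Let $\hat P$ be the empirical measure of $F(Y_1),\ldots,F(Y_m)$. For $x\ge1+\log m$, split the indices into arithmetic progressions of step $\lceil Cx\rceil$, and apply Lemmas 2.2 and 2.3 to each. Take a union bound over intervals with endpoints in $\{i/m\}$, and use monotonicity. With probability at least $1-e^{-x}$, every interval $J\subset[0,1]$ then satisfies
$$\big|\hat P(J)-|J|\big|\le C\big(x\sqrt{|J|/m}+x^2/m\big).$$
Taking $J=[0,p+V]$ and $J=[0,p+V)$ gives $|V|\le Cx^2/\sqrt m$. Taking the intervals between $p$ and $p+V$ then gives
$$|V-(p-\hat P[0,p])|\le Cx^2m^{-3/4}.$$
The last two terms in (3) are $O(|V|^{3/2})$. Hence $\|\xi_m-S_m\|_q\le C(q+\log m)^3m^{-1/4}$. With Lemma 2.4(a), this shows that every $\delta<1/4$ is admissible.

Next, for $|x|\le\log^4m$ and large $m$, we have $\xi_m\le x$ exactly when the average of $\mathbb I\{Y_t\le\theta+x/\sqrt m\}$ is at least $p$. This average has mean $p+f(\theta)x/\sqrt m+O(x^2/m)$. Moving the threshold changes the lag-$k$ covariance by at most $C\min(|x|/\sqrt m,\beta_k)$. So $m$ times its variance is $\tau^2+O(m^{-1/2}\log^5m)$.

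By Lemma 2.4(b), $\xi_m$ is therefore normal to within $m^{-1/2}$ times a power of $\log m$. Lemma 3.1 shows that every $\gamma<1/2$ is admissible, and that every $\gamma<1$ is admissible if the Edgeworth expansion holds.

## 4. ACCURACY OF MULTILEVEL BATCHING

We begin with a finite-sample inequality that assumes no linearization.

**Theorem 4.1 (Error Bound).** Let $\{Y_t\}$ be stationary and $q>4$. Suppose that $\kappa:=\sup_m\|\xi_m\|_q$ and $\sum_k\alpha_k^{1-4/q}$ are finite. Put $a_0:=\kappa$ and $a_\ell:=\|U_{\ell,1}-\tilde U_{\ell,1}\|_q$ for $\ell\ge1$. Then
$$\|\hat\Sigma_L-\Sigma_{m_L}\|_2\le C\kappa\sum_{\ell=0}^La_\ell\sqrt{\frac{m_\ell}n}+C\kappa^2(L+1)\,\alpha_g^{1-2/q},$$
where $C$ depends only on $\sum_k\alpha_k^{1-4/q}$.

The next theorem is our main result.

**Theorem 4.2 (Minimax Rate).** Let $g=\lceil\log^2n\rceil$ and $M=n^{1/(1+2\gamma-2\delta)}$. Let $L$ be the largest level with $4m_L\le M$. For all large $n$,
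$$c\,n^{-r}\ \le\ \mathcal R_n\big(\mathcal C(\delta,\gamma)\big)\ \le\ \sup_{\mathcal C(\delta,\gamma)}\|\hat\Sigma_L-\Sigma\|_2\ \le\ \begin{cases}C\,n^{-r},&\delta<1/2,\\ C\,n^{-1/2}\log^2n,&\delta=1/2.\end{cases}$$
The constants do not depend on the dimension of $H$. The lower bound holds even for i.i.d. output.

For $H=\mathbb R^d$, let $\eta_n:=\|\operatorname{Law}(\xi_n)-N(0,\Sigma)\|_\infty$. Write $A^+$ for the positive part of a symmetric matrix $A$.

**Corollary 4.3 (Sampling Distribution).** Consider the instances in $\mathcal C(\delta,\gamma)$ with $\Sigma\succeq K^{-1}I$ and $\eta_n\le Kn^{-r}$. For estimating $\operatorname{Law}(\xi_n)$ in expected $\|\cdot\|_\infty$ distance, the bounds of Theorem 4.2 hold on this class. The upper bound is attained by $N(0,\hat\Sigma_L^+)$.

We next compare with ordinary batching. Take $b_n$ batches of size $m_n$ at offset $d_n$, with real-valued estimates $\theta_{i,n}$ and average $\bar\theta_n$. OB-I and OB-II give the same variance estimator,
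$$\hat\Sigma_{\rm OB}=\frac{m_n}{b_n}\sum_{i=1}^{b_n}(\theta_{i,n}-\bar\theta_n)^2 .$$

**Theorem 4.4 (One Batch Size).** For every deterministic choice of $m_n,d_n,b_n$,
$$\sup_{\mathcal C(\delta,\gamma)}\|\hat\Sigma_{\rm OB}-\Sigma\|_2\ge\tfrac14\,n^{-\gamma/(1+2\gamma)}.$$

**Theorem 4.5 (Slow Mixing).** Let $\gamma\le1<\nu$, and replace the mixing bound in Assumption 1 by $\alpha_k\le Kk^{-\nu}$. The minimax risk is then
$$n^{-\min\{r,\ \nu/(1+2\nu)\}+o(1)}.$$
It is attained by (1) with $g=\lceil n^{1/(1+2\nu)}\rceil$ and $L$ chosen as in Theorem 4.2.

Some comments are in order before the proofs.

1. **The lower bound is met by an everyday estimator.** In Example II, $r=s/(2s+1)$. Perturb the uniform density by $u^s\omega((x-p)/u)$, where $u=n^{-1/(2s+1)}$. Take $\omega$ small, smooth, even and compactly supported, with $\int\omega=0\ne\omega(0)$. The quantile is unchanged, $\Sigma$ changes by order $u^s$, and the $\chi^2$ divergence per observation is a small multiple of $1/n$. By Lemma 2.5, no method designed specifically for quantiles has a better rate than (1).

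2. **Comparison with bootstrapping.** No bootstrap has a better worst-case exponent than multilevel batching. By the results cited in Section 1.3, the ordinary bootstrap is strictly worse in Example II for $s>1/2$, and the standard block bootstraps are strictly worse in Example I.

3. **Large batches are useful for estimation.** When $\gamma=\delta$, the top level of (1) uses batches of size proportional to $n$. Such batches are inconsistent on their own. Here they supply a correction whose noise is already small.

4. **Extrapolation can be added.** Suppose that $\Sigma_m$ has an expansion in finitely many known negative powers of $m$, with remainder $O(m^{-\gamma})$. A fixed linear combination of the last few $\hat\Sigma_L$ cancels those powers. Theorem 4.1 then gives the same upper bound with this larger $\gamma$.

### 4.1 Proofs of Theorems 4.1 and 4.2 and Corollary 4.3

*Proof of Theorem 4.1.* Write $\xi[I]=|I|^{1/2}(\theta[I]-\theta)$. For $\ell\ge1$,
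$$U_{\ell,i}-\sqrt{m_\ell}\,\theta=\xi[I],\qquad \tilde U_{\ell,i}-\sqrt{m_\ell}\,\theta=\frac{\xi[I']+\xi[I'']}{\sqrt2}.\tag{4}$$
The batches $I'$ and $I''$ are at least $g$ steps apart. So are the used parts of different cells at any one level. By Lemma 2.1, each cross-covariance arising in $\mathbb EX_{\ell,j}$ has norm at most $C\kappa^2\alpha_g^{1-2/q}$. With the convention $\Sigma_{m_{-1}}=0$, we get
$$\big\|\mathbb EX_{\ell,j}-(\Sigma_{m_\ell}-\Sigma_{m_{\ell-1}})\big\|\le C\kappa^2\alpha_g^{1-2/q}\qquad(\ell\ge0).\tag{5}$$

Next, $\|u^{\otimes2}-v^{\otimes2}\|\le\|u-v\|(\|u\|+\|v\|)$. By (4) and the Cauchy–Schwarz inequality,
$$\|X_{\ell,j}\|_{q/2}\le\tfrac12(2a_\ell)(2\kappa+2\sqrt2\kappa)\le5\kappa a_\ell.\tag{6}$$
The final bound also holds at level $0$.

The variables $X_{\ell,j}$ and $X_{\ell,j+k}$ use data at least $k$ steps apart. Lemma 2.1 with $p=q/2$ gives
$$\|D_\ell-\mathbb ED_\ell\|_2^2\le\frac{C\kappa^2a_\ell^2}{N_\ell}\Big(1+\sum_k\alpha_k^{1-4/q}\Big).$$
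Now use $N_\ell\ge n/(8m_\ell)$ and sum over levels by the triangle inequality. The differences in (5) telescope to $\Sigma_{m_L}$. ∎

*Proof of Theorem 4.2, upper bound.* Replace each $\xi$ in (4) by its linear part. The resulting difference is $m_\ell^{-1/2}$ times the difference of two sums, each of $g$ consecutive terms $h(Y_t)$. Assumption 2 therefore gives $\kappa\le2Kq^3$ and
$$a_\ell\le3Kq^3w_\ell,\qquad w_\ell:=m_\ell^{-\delta}+\sqrt{g/m_\ell}.\tag{7}$$
This includes $\ell=0$, since $w_0\ge1$. Theorem 4.1 and Assumption 3 yield, for any fixed $q>4$,
$$\|\hat\Sigma_L-\Sigma\|_2\le C\Big\{m_L^{-\gamma}+\frac1{\sqrt n}\sum_{\ell\le L}m_\ell^{1/2-\delta}+(L+1)\Big(\sqrt{\frac gn}+\alpha_g^{1-2/q}\Big)\Big\}.\tag{8}$$

We have $M\le n$, $m_L\asymp M$, and
$$M^{-\gamma}=M^{1/2-\delta}n^{-1/2}=n^{-r}.\tag{9}$$
The last term of (8) is $O(n^{-1/2}\log^2n)$. If $\delta<1/2$, then $r<1/2$, and the sum in (8) is geometric and of the order of its last term. If $\delta=1/2$, the sum equals $L+1$. This proves both upper bounds.

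*Lower bound.* It suffices to take $H=\mathbb R$. Let $Y_t=(Z_t,W_t)$ be i.i.d. with independent components, and let $\theta=0$. Under hypothesis $i\in\{0,1\}$, take
$$Z_t\sim N(0,1),\qquad W_t\sim N(i/\sqrt n,\,1).$$
The two laws of $(Y_1,\ldots,Y_n)$ are at total variation distance $2\Phi(1/2)-1<1/2$.

Let $E_m=\{\bar W_m>1/(2\sqrt n)\}$, and let $p_{i,m}$ be its probability under hypothesis $i$. Put $\Delta=n^{-r}/6$ and
$$T_m:=\Delta\,\frac{\mathbb I\{E_m\}-p_{0,m}}{p_{1,m}-p_{0,m}},\qquad\text{so that}\quad \mathbb E_iT_m=i\Delta.\tag{10}$$
Under both hypotheses, use the same estimator:
$$\theta_m=\bar Z_m\quad(m<M),\qquad \theta_m=\bar Z_m\sqrt{1+T_m}\quad(m\ge M).$$

We check that both instances lie in $\mathcal C(\delta,\gamma)$. Write $u=\sqrt{m/n}$. Then
$$p_{0,m}=1-p_{1,m}=\Phi(-u/2)\le e^{-u^2/8},\qquad p_{1,m}-p_{0,m}\ge\tfrac13\min(u,1).$$
For $m\ge M$, (9) gives $\Delta/u=M^{1/2-\delta}m^{-1/2}/6\le m^{-\delta}/6$. Hence $|T_m|\le3\Delta/\min(u,1)\le1/2$, and the estimator is well defined. Moreover, under hypothesis $i$,
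$$\|T_m-i\Delta\|_q\le\frac{3\Delta}{\min(u,1)}\cdot2e^{-u^2/(8q)}\le\frac{C\sqrt q\,\Delta}{u}\le C\sqrt q\,m^{-\delta}.\tag{11}$$

Set $\Sigma=1+i\Delta$ and $h(Y_t)=\sqrt\Sigma\,Z_t$. For $m\ge M$, we have $\Sigma_m=\Sigma$ exactly, and (11) gives $\|\xi_m-S_m\|_q\le Cqm^{-\delta}$. For $m<M$, we have $|\Sigma_m-\Sigma|\le\Delta$ and $\|\xi_m-S_m\|_q\le\sqrt q\,\Delta$, where $\Delta\le m^{-\gamma}\le m^{-\delta}$.

Both instances therefore lie in the class, and their targets differ by $\Delta$. Lemma 2.5 completes the proof. ∎

*Proof of Corollary 4.3.* Taking the positive part does not increase the distance to $\Sigma$. The total variation distance between $N(0,\hat\Sigma_L^+)$ and $N(0,\Sigma)$ is at most $C\|\hat\Sigma_L^+-\Sigma\|$. This follows from Pinsker's inequality when the norm is below $1/(2K)$, and is trivial otherwise. Adding $\eta_n$ gives the upper bound.

In the two instances above, $\xi_n$ is conditionally normal with variance $1+T_n$, where $|T_n|\le3\Delta$ and $\mathbb E_iT_n=i\Delta$. Taylor expansion in the variance gives $\eta_n\le C\Delta^2$. The two normal limits are at distance at least $c\Delta$, so Lemma 2.5 applies again. For $d>1$, append independent Gaussian sample means. ∎

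### 4.2 Proofs of Theorems 4.4 and 4.5

*Proof of Theorem 4.4.* Drop the subscript $n$ from $m_n,d_n,b_n$. First let $\theta_m$ be the mean of i.i.d. standard normal variables, so that $\Sigma=1$. Write $\epsilon=\|\hat\Sigma_{\rm OB}-1\|_2$.

The scaled batch means $\zeta_i$ are standard normal, with correlations $\rho_{|i-j|}$, where $\rho_k=(1-kd/m)_+$. Put
$$v:=\operatorname{Var}(\bar\zeta)=b^{-2}\sum_{i,j}\rho_{|i-j|}.$$
Since $\bar\zeta/\sqrt m$ is a weighted average of the $n$ observations, $v\ge m/n$.

Let $k_0$ be the first lag with $\rho_{k_0}<1/2$. If $k\ge k_0$ and $\rho_k>0$, then $\rho_{k-k_0}\ge1/2$, and lag $k$ contributes no more to $v$ than lag $k-k_0$ does. So the lags with $\rho_k\ge1/2$ contribute at least half of $v$. It follows that
$$\operatorname{Var}\Big(b^{-1}\sum_i\zeta_i^2\Big)=2b^{-2}\sum_{i,j}\rho_{|i-j|}^2\ge v/2 .$$
Now $\hat\Sigma_{\rm OB}=b^{-1}\sum_i\zeta_i^2-\bar\zeta^2$. Its bias gives $\epsilon\ge v$, and the triangle inequality gives $\epsilon\ge\sqrt{v/2}-\sqrt3\,v$. Combining these,
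$$\epsilon\ge\frac{\sqrt{v/2}}{1+\sqrt3}\ge\frac14\sqrt{\frac mn}.\tag{12}$$

Next multiply the estimator at each sample size $k$ by $(1+k^{-\gamma})^{1/2}$. The new instance is in $\mathcal C(\delta,\gamma)$ and still has $\Sigma=1$. The variance estimate is multiplied by $1+m^{-\gamma}$, so its error is at least $m^{-\gamma}-2\epsilon$.

The larger of the two errors is thus at least $\frac14\max(\sqrt{m/n},\,m^{-\gamma})$. Minimizing over $m$ proves the claim. ∎

**Remark 2 (Higher-Order Accuracy).** Jeon et al. (2023) state that their batching measures are within $o_P(m_n^{-1/2+\varepsilon})$ of the sampling distribution when $m_n\to\infty$, $m_n/n\to0$ and $b_n/m_n\to\infty$. This statement needs a further restriction on $m_n$.

For Gaussian means, $\hat\Sigma_{\rm OB}-1$ is a quadratic polynomial in normal variables. By (12) and the Paley–Zygmund inequality, its magnitude exceeds $c\sqrt{m_n/n}$ with probability at least $c$. With probability tending to one, all scaled batch errors are $O(\sqrt{\log n})$. Integration by parts then shows that both batching measures have error at least $c\sqrt{m_n/n}/\log n$, with probability bounded away from zero. Taking $d_n=1$ and $m_n\asymp n^{3/4}$ contradicts the statement for $\varepsilon<1/3$.

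More generally, the proof of Corollary 4.3 shows that no procedure is uniformly closer to the unstudentized sampling distribution than its normal limit is.

*Proof of Theorem 4.5.* For the upper bound, apply (8) with $q$ arbitrarily large. The choice of $L$ is possible because $M\ge n^{1/3}\gg g$. The lower bound $cn^{-r}$ used i.i.d. data and still applies.

For the other lower bound, we use a spectral perturbation, as in Samarov (1977). Let $\theta_m$ be the sample mean, and put $\Delta=g^{-\nu}$. With all $Z_t,Z_t'$ independent and standard normal, compare
$$Y_t=Z_t\qquad\text{and}\qquad Y_t=Z_t+\frac{\sqrt\Delta}{g}\sum_{j=1}^gZ'_{t-j}.$$
The second process has covariance matrix $I+\Lambda$, where $\Lambda_{st}=(\Delta/g)(1-|s-t|/g)_+$ and $0\preceq\Lambda\preceq\Delta I$. Its long-run variance is $\Sigma=1+\Delta$, and $|\Sigma_m-\Sigma|\le\Delta g/m\le1/m$.

Linear functions of its past and its future have correlation at most $\Delta$. For Gaussian processes this bounds $\alpha_k$ (Kolmogorov and Rozanov, 1960). Also $\alpha_k=0$ for $k\ge g$, so $\alpha_k\le k^{-\nu}$. Both instances are therefore in the class.

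The Kullback–Leibler divergence between them is at most $\|\Lambda\|^2/4\le n\Delta^2/(2g)\le1/2$. Pinsker's inequality and Lemma 2.5 give the lower bound $\Delta/4\asymp n^{-\nu/(1+2\nu)}$. ∎

## 5. CHOOSING THE BATCH SIZE FROM THE DATA

The top level in Theorem 4.2 depends on $\delta$ and $\gamma$. We now choose it from the run itself.

Put $\lambda=\log n$ and $g=\lceil\lambda^2\rceil$, and consider all levels with $4m_L\le n$. Define the empirical noise bounds
$$\hat v_\ell:=\frac1{N_\ell}\sum_{j=1}^{N_\ell}\|X_{\ell,j}\|^2,\qquad \hat s_\ell:=\lambda\sqrt{\frac{\hat v_\ell}{N_\ell}}+\frac{\lambda^8}{N_\ell},\qquad \hat t_L:=\sum_{\ell\le L}\hat s_\ell .$$
Let $\hat L$ minimize $\Gamma(L)+2\hat t_L$, where
$$\Gamma(L):=\max_{L'\ge L}\big(\|\hat\Sigma_{L'}-\hat\Sigma_L\|-2\hat t_{L'}\big)_+ .$$
This rule involves none of $\delta,\gamma,K$.

**Theorem 5.1 (Adaptation).** For each $(\delta,\gamma)$ and all large $n$, uniformly over $\mathcal C(\delta,\gamma)$,
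$$\|\hat\Sigma_{\hat L}-\Sigma\|\le C\,n^{-r_*}\log^9n$$
with probability at least $1-n^{-4}$. The same bound holds for $\|\hat\Sigma_{\hat L}-\Sigma\|_2$.

By (2), $r_*=r$ exactly when $\gamma\ge2\delta$. The next theorem shows that the loss in the remaining cases cannot be removed.

**Theorem 5.2 (Limit of Adaptation).** Let $\delta\le\gamma<2\delta$ and $\gamma'>\gamma/(1-\gamma)$. Suppose a procedure attains the minimax rate on $\mathcal C(0,\gamma')$ up to a factor $n^{o(1)}$. Then, for all large $n$, its worst-case risk on $\mathcal C(\delta,\gamma)$ is at least $c\,n^{-r_*}$.

**Corollary 5.3 (Confidence Intervals).** Consider instances in $\mathcal C(\delta,\gamma)$ with real $\theta$ and $\Sigma\ge1/K$. Let $z=\Phi^{-1}(1-\alpha/2)$. The interval
$$\theta_n\pm z\sqrt{\hat\Sigma_{\hat L}^+/n}$$
has coverage error at most $2\eta_n+Cn^{-r_*}\log^9n$. With probability at least $1-n^{-4}$, its length is $1+O(n^{-r_*}\log^9n)$ times that of the interval with known $\Sigma$.

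A single tuning-free procedure thus attains exponent $1/2$ in Example I, and exponent $s/(2s+1)$ in Example II for $1\le s\le2$. It is not told which kind of estimator it has been given.

### 5.1 Proofs

*Proof of Theorem 5.1.* By (6) and (7), $\|X_{\ell,j}\|_q\le Cq^6w_\ell$ for all $q\ge2$. Markov's inequality with $q=12\lambda$ gives
$$\mathbb P(\|X_{\ell,j}\|>B_\ell)\le n^{-12},\qquad B_\ell:=C\lambda^6w_\ell.$$
Let $X'_{\ell,j}=X_{\ell,j}\mathbb I\{\|X_{\ell,j}\|\le B_\ell\}$ and $v_\ell=\mathbb E\|X'_{\ell,j}\|^2$. The truncation changes the mean by at most $Cn^{-6}$.

At each level, Lemma 2.2 lets us treat the $X_{\ell,j}$ as i.i.d., at a cost $n\beta_g\le n^{-12}$ in probability. Apply Lemma 2.3 with $x=12\lambda$ to $X'_{\ell,j}$. Apply it also to $\|X'_{\ell,j}\|^2$, whose second moment is at most $B_\ell^2v_\ell$. With probability at least $1-n^{-4}$, no variable is truncated and, at every level,
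$$\|D_\ell-\mathbb EX'_{\ell,1}\|\le C\Big(\sqrt{\frac{\lambda v_\ell}{N_\ell}}+\frac{\lambda B_\ell}{N_\ell}\Big),\qquad v_\ell\le2\hat v_\ell+\frac{C\lambda B_\ell^2}{N_\ell}.$$

We work on this event. Since $w_\ell\le2$, these inequalities and (5) give, for large $n$,
$$\|D_\ell-(\Sigma_{m_\ell}-\Sigma_{m_{\ell-1}})\|\le\hat s_\ell .$$
Also $\hat v_\ell\le B_\ell^2$. Summing over levels and writing $b_L=Km_L^{-\gamma}$, we obtain
$$\|\hat\Sigma_L-\Sigma\|\le b_L+\hat t_L,\qquad \hat t_L\le C\lambda^9\Big(\frac{m_L^{1/2-\delta}}{\sqrt n}+\frac{m_L}n\Big).\tag{13}$$
The sequence $b_L$ decreases and $\hat t_L$ increases, so the first inequality implies $\Gamma(L)\le2b_L$.

Fix any $L$. If $\hat L\le L$, then
$$\|\hat\Sigma_{\hat L}-\hat\Sigma_L\|\le\Gamma(\hat L)+2\hat t_L\le\Gamma(L)+4\hat t_L .$$
If $\hat L>L$, then
$$\|\hat\Sigma_{\hat L}-\hat\Sigma_L\|\le\Gamma(L)+2\hat t_{\hat L}\le2\Gamma(L)+2\hat t_L .$$
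In either case, $\|\hat\Sigma_{\hat L}-\Sigma\|\le5(b_L+\hat t_L)$.

Choose $m_L\asymp n^{r_*/\gamma}$. Then $b_L$ and both terms in the parentheses in (13) are $O(n^{-r_*})$. This proves the first assertion.

Off the event, use $\|\hat\Sigma_{\hat L}\|\le\sum_\ell\|D_\ell\|$. This sum has $L^4$ norm $O(\lambda)$. By Hölder's inequality, the exceptional event contributes $O(\lambda/n)$ to the $L^2$ error. ∎

*Proof of Theorem 5.2.* Here $r_*=\gamma/(1+\gamma)$. We modify the construction in (10) so that the hypotheses differ by a rare event.

Keep $Z_t$ as before. Under hypothesis $i$, let $W_t$ be Bernoulli with mean $i/(2n)$. The two laws of the data are within $1/2$ in total variation. Let $E_m$ be the event that $W_t=1$ for some $t\le m$. Then $p_{0,m}=0$ and $p_{1,m}\ge\frac13\min(m/n,1)$.

Put $M=n^{1/(1+\gamma)}$ and $\Delta=M^{-\gamma}/6=M/(6n)$. Define $T_m$ by (10), so that $0\le T_m\le1/2$ for $m\ge M$. Use the estimator
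$$\theta_m=\bar Z_m\sqrt{1+\Delta}\quad(m<M),\qquad \theta_m=\bar Z_m\sqrt{1+T_m}\quad(m\ge M).$$

Under hypothesis $1$, $\Sigma_m=1+\Delta$ for every $m$. This instance lies in $\mathcal C(0,\gamma')$, with $h=0$.

Under hypothesis $0$, $T_m=0$, and $\Delta\le m^{-\gamma}\le m^{-\delta}$ for $m<M$. This instance lies in $\mathcal C(\delta,\gamma)$, with $\Sigma=1$ and $h(Y_t)=Z_t$.

By Lemma 2.5, the risk is at least $n^{-r_*}/24$ on one of the two instances. The condition on $\gamma'$ says that $\gamma'/(1+2\gamma')>r_*$, so the risk under hypothesis $1$ is $o(n^{-r_*})$. The lower bound must therefore hold under hypothesis $0$. ∎

*Proof of Corollary 5.3.* Let $\epsilon_n$ be the bound in Theorem 5.1. Except with probability $n^{-4}$, the interval is nested between those computed with variances $\Sigma-\epsilon_n$ and $\Sigma+\epsilon_n$. Each of these has coverage within $2\eta_n+C\epsilon_n$ of $1-\alpha$. The nesting also gives the statement about length. ∎

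## 6. SUMMARY OF INSIGHT AND POSTSCRIPT

(a) Contiguous batches suffice for rate-optimal assessment of the variance of a general estimator. Resampling and knowledge of the routine's internals cannot improve the worst-case exponent.

(b) When $\delta>0$, the limitation of ordinary batching lies in its use of one batch size. Neither tuning that size nor increasing the overlap removes it.

(c) The difference between the OB-I and OB-II centers is useful in its own right. It measures how far the estimator is from being additive, and it sets the noise at each level in Theorem 4.1. Whether either centering gives better confidence regions is a separate question that we have not treated.

(d) Two gaps remain. At $\delta=1/2$, our upper and lower bounds differ by a factor $\log^2n$. The exponent $2/5$ for quantiles is proved outright for independent replications, but for steady-state output it rests on an assumed Edgeworth expansion.

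(e) We have optimized rates and not constants, and we report no numerical experiments. The disjoint cells in (1) and the logarithmic factors in $\hat s_\ell$ were chosen to keep the proofs short. A practical version would use overlapping cells and much smaller thresholds, and its calibration remains to be studied.
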